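# The Computational Price of the Graphical Lasso Relative to Neighborhood Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood selection is often preferred to the graphical lasso for estimating one or several large networks, because with $n$ observations on $p$ variables an iteration costs $O(np^2)$ instead of $O(p^3)$. This compares two algorithms, and leaves open whether the estimators themselves differ in complexity. We show by two reductions that they do, unless long-standing running times for other problems can be improved. First, every linear program with $N$ nonzero coefficients reduces in nearly linear time to deciding one edge of a graphical lasso with only about $\sqrt N$ variables. A high-accuracy solver with any exponent below 4 would therefore solve all polynomially bounded sparse linear programs in subquadratic time, whereas neighborhood selection has exponent at most 3.38. The same hardness holds for the joint graphical lasso at a fixed tuning parameter, and for a symmetric form of neighborhood selection that involves no determinant. Second, a solver with running time $\mathrm{poly}(n)\,p^c$, where $c$ is below the matrix multiplication exponent, would refute the clique conjecture. Neighborhood selection takes time $\mathrm{poly}(n,\log p)\,p^2$.

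## 1 Introduction

Gaussian graphical models are fitted to genomic data with many thousands of variables, often from several related subpopulations. At this scale computing time governs the choice of estimator. In this paper we ask whether the high cost of likelihood methods comes from the available algorithms or from the estimators.

Let $X\sim\mathcal N_p(0,\Omega^{-1})$. Two components $X_i$ and $X_j$ are conditionally independent given the others exactly when $\Omega_{ij}=0$. The graph of the model has edge set $\{(i,j):i<j,\ \Omega_{ij}\ne0\}$.

Estimation of this graph goes back to Dempster (1972). Meinshausen and Bühlmann (2006) proposed one lasso regression for each variable, and Yuan and Lin (2007) proposed the penalized likelihood now called the graphical lasso. Practical solvers for the latter (Friedman et al., 2008; Rolfs et al., 2012; Hsieh et al., 2014) are usually described as cubic, but this is the cost of one iteration. d'Aspremont et al. (2008) bound the total cost by $O(p^{4.5}/\varepsilon)$. Interior point methods (Vandenberghe et al., 1998) depend only logarithmically on the accuracy, but solve linear systems with order $p^2$ unknowns. Much faster methods exist for structured inputs (Mazumder and Hastie, 2012; Zhang et al., 2018).

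For several subpopulations, Guo et al. (2011) and Danaher et al. (2014) introduced joint versions of the graphical lasso. Moysidis and Li (2022) proposed Simultaneous Neighborhood Selection (SNS). In their simulations it is less accurate than the joint graphical lasso (JGL) of Guo et al., but it avoids spectral decompositions and costs $O(np^2)$ per iteration. Their case for SNS rests on the premise that the likelihood cannot be made equally cheap.

We establish this premise in the worst case, under two complexity assumptions, and find a larger gap than iteration costs suggest. First, a graphical lasso with $p$ variables can encode an arbitrary linear program of size nearly $p^2$, which rules out a cubic total cost (Theorem 1). Second, this cost is not caused by the spectral decomposition. It already appears when the $p$ regressions are required to produce a symmetric matrix (Theorem 2). Third, the graphical lasso remains as hard as clique detection when $n$ is an arbitrarily small power of $p$ and the solution is almost the identity (Theorem 3).

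The first reduction is in the tradition of Itai (1978), Kyng and Zhang (2017) and Ding et al. (2022), whose normal form for equations we use. It is known that least squares problems with inequality constraints can express linear programs (De Loera et al., 2018). The new point is that $\sqrt N$ variables suffice for $N$ constraints, which we obtain by laying out the routing network of Beneš (1964) along the rows and columns of a matrix. The closest precedent for the second reduction is Musco et al. (2018), who reduce triangle detection to determinants of explicitly given matrices. To work with few observations we borrow a Reed–Solomon construction from Karthik and Manurangsi (2019).

The reductions are unconditional, but the resulting lower bounds are conditional. They concern worst-case data and accuracy that is an inverse power of $p$. They do not exclude fast algorithms for coarse accuracy or favorable data, and we do not prove a matching upper bound for Theorem 1.

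Section 2 defines the estimators. Section 3 compares their complexity for $n$ of order $p$, and Section 4 treats $n\ll p$. Section 5 applies the results to simultaneous estimation. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Estimation of a Single Graph

Let $\mathbb X$ be the centered and scaled $n\times p$ data matrix, with columns $\mathbb X_j$, and let $S=\mathbb X^\top\mathbb X/n$ be the sample correlation matrix. Let $\lambda_{ij}=\lambda_{ji}$ be positive weights for $i\ne j$, and put $\lambda_{ii}=0$. Neighborhood selection minimizes, for each $j$,

$$\frac1{2n}\Big\|\mathbb X_j-\sum_{i\ne j}\theta_{ij}\mathbb X_i\Big\|_2^2+\sum_{i\ne j}\lambda_{ij}|\theta_{ij}|.\tag{2.1}$$

The graphical lasso minimizes, over $\Omega\succ0$,

$$\mathrm{tr}(S\Omega)-\log\det\Omega+\sum_{i\ne j}\lambda_{ij}|\Omega_{ij}|.\tag{2.2}$$

Between them lies the D-trace or score matching estimator (Zhang and Zou, 2014; Lin et al., 2016), which minimizes, over symmetric $\Omega$,

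$$\tfrac12\mathrm{tr}(\Omega^\top S\Omega)-\mathrm{tr}\,\Omega+\sum_{i\ne j}\lambda_{ij}|\Omega_{ij}|.\tag{2.3}$$

If $S\succ0$ and symmetry is dropped, then (2.3) splits by columns, and $\theta_{ij}=-\Omega_{ij}/\Omega_{jj}$ solves (2.1) with weights $\lambda_{ij}/\Omega_{jj}$. Thus (2.3) is a symmetric form of neighborhood selection. We say that a problem has *tuning parameter* $\lambda$ if $\lambda_{ij}=\lambda$ for all $i\ne j$.

### 2.2 Simultaneous Estimation

For $K$ subpopulations, JGL adds the $K$ negative log-likelihoods and the penalty $\mu\sum_{i\ne j}(\sum_k|\Omega^{(k)}_{ij}|)^{1/2}$. It is computed by local linear approximation (Zou and Li, 2008). One step from initial values $\tilde\Omega^{(k)}$ solves (2.2) in each subpopulation, with

$$\lambda_{ij}=\frac\mu2\Big(\sum_{k=1}^K|\tilde\Omega_{ij}^{(k)}|\Big)^{-1/2}.\tag{2.4}$$

One step of SNS likewise consists of $Kp$ problems of the form (2.1).

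## 3 Computation

### 3.1 Optimality conditions

Let $\partial|t|$ be $\{\mathrm{sgn}\,t\}$ for $t\ne0$ and $[-1,1]$ for $t=0$. The optimality conditions of (2.2) and (2.3) are, respectively,

$$(\Omega^{-1}-S)_{ij}\in\lambda_{ij}\,\partial|\Omega_{ij}|\quad\text{for all }i,j,\tag{3.1}$$

$$\big(I-\tfrac12(S\Omega+\Omega S)\big)_{ij}\in\lambda_{ij}\,\partial|\Omega_{ij}|\quad\text{for all }i,j.\tag{3.2}$$

A feasible $\Omega$ is an *$\varepsilon$-solution* if each left side is within $\varepsilon$ of the set on the right. Its edge set is an *$\varepsilon$-graph*. The graph of the exact minimizer is an $\varepsilon$-graph for every $\varepsilon$. An $\varepsilon$-solution of (2.2) satisfies (3.1) exactly for some symmetric $\tilde S$ within $\varepsilon$ of $S$ in each entry.

The observations, the weights and $\varepsilon$ are given as rational numbers with $O(\log p)$ bits. Algorithms may be randomized, and $\tilde O$ hides powers of logarithms. An algorithm has *exponent* $c$ if it finds an $\varepsilon$-graph in time $\tilde O(p^c)$ whenever $n\le4p$, for each fixed constant in the bound $O(\log p)$. We write $\omega$ for the matrix multiplication exponent, so that $2\le\omega<2.38$.

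### 3.2 Complexity of neighborhood selection

The following benchmark is a consequence of known algorithms.

**Proposition 1.** *One step of SNS, with rational design matrices and weights, can be computed exactly in expected time $Kp^2\,\mathrm{poly}(n,\log p)$. If $n\le4p$, it can be computed in expected time $\tilde O(Kp^{3.38})$ with all optimality conditions satisfied to within $\varepsilon$.*

### 3.3 Complexity of the graphical lasso

Let $H\ge N\ge2$. An instance of $\mathrm{LP}(N,H)$ is an integer matrix $A$ without zero rows or columns, together with an integer vector $b$. They have $N$ nonzero entries in total, each of absolute value at most $H$. The instance is *feasible* if $Ax=b$ for some $x$ with entries in $[0,H]$. An *approximate solution* is a vector $x\ge0$ with $\|Ax-b\|_\infty\le1/H$.

The task is to distinguish feasible instances from those with no approximate solution. Inequalities and linear objectives are handled, as usual, by slack variables and bisection.

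**Theorem 1.** *From an instance of $\mathrm{LP}(N,H)$ one can construct, in time $N\,\mathrm{polylog}\,H$, a data set with*

$$p=O(\sqrt N\log^3H),\qquad n\le4p,$$

*numbers $\lambda,\varepsilon>0$, and a pair $e$ of variables. All numbers have $O(\log H)$ bits. Every $\varepsilon$-solution $\Omega$ of the graphical lasso with tuning parameter $\lambda$ has the following properties.*

1. *If the instance is feasible, then $e$ is an edge of $\Omega$.*
2. *If $e$ is an edge of $\Omega$, then an approximate solution exists and is obtained by rescaling specified entries of $\Omega$.*

**Theorem 2.** *Theorem 1 also holds for the estimator (2.3), with construction time $N^{3/2}\,\mathrm{polylog}\,H$.*

For sparse linear programs with order $N$ variables and constraints, the best known running times are about $N^\omega$ (Cohen et al., 2019; arXiv:2612.24403). No subquadratic algorithm is known even for sparse linear equations (Peng and Vempala, 2021). Kyng et al. (2020) and Bafna and Vyas (2021) base lower bounds on the hardness of that special case. We use the following hypothesis of the same kind.

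**Assumption 1.** *For every $\gamma>0$ there is a $C$ such that $\mathrm{LP}(N,N^C)$ cannot be solved in time $O(N^{2-\gamma})$.*

**Corollary 1.** *An algorithm of exponent $c\ge2$ for (2.2), or of exponent $c\ge3$ for (2.3), solves $\mathrm{LP}(N,N^C)$ in time $\tilde O(N^{c/2})$ for every $C$. Under Assumption 1, neither problem has an algorithm of exponent below 4.*

This follows by substituting $p=\tilde O(\sqrt N)$. In particular, under Assumption 1 no method can always finish within $O(p^{1-\gamma})$ iterations of cost $O(p^3)$. Any exponent below $2\omega$ would already break the $N^\omega$ bound for linear programming.

## 4 Asymptotics

We now let $p$ grow much faster than $n$, which is the regime for which SNS was designed. Here $S$ has low rank, and one might hope for a graphical lasso solver that is quadratic in $p$, as in Proposition 1.

Nešetřil and Poljak (1985) detect a clique of size $3h$ in a graph with $N$ vertices in time $N^{\omega h+o(1)}$. The clique conjecture (see Abboud et al., 2018) states that this is optimal.

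**Assumption 2.** *There are no $\gamma>0$ and $h\ge1$ for which cliques of size $3h$ can be detected in time $O(N^{(\omega-\gamma)h})$.*

**Theorem 3.** *Fix a rational $\lambda\in(0,1)$. Suppose that a $p^{-10}$-graph of the graphical lasso with tuning parameter $\lambda$ can be computed in time $O(n^ap^c)$, where $a\ge0$ and $c\ge1$. Then, for every $\gamma>0$ and all sufficiently large $h$, cliques of size $3h$ can be detected in time $O(N^{(c+\gamma)h})$. Under Assumption 2, therefore, $c\ge\omega$.*

The instances in Theorem 1 have a small tuning parameter and a large condition number. Those in Theorem 3 have a fixed tuning parameter, $n=O(p^{2/h})$, and a solution with condition number $1+o(1)$. Under Assumption 2, Theorem 3 separates the two estimators unless $\omega=2$. The separation in Section 3 holds for any value of $\omega$.

## 5 Application

A solver for the weighted problem (2.2) must handle constant weights, so Theorems 1 and 3 apply to it. They also apply to the exact graphs of the group and fused estimators of Danaher et al. (2014). Indeed, if all subpopulations have the same data, those objectives are strictly convex and invariant under relabeling the subpopulations. Their minimizer then consists of $K$ copies of a graphical lasso solution.

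For JGL the weights (2.4) are determined by the data. In this case the small tuning parameter of Theorem 1 is not needed, since a second subpopulation can produce the same effect.

**Corollary 2.** *Fix $\mu>0$ and let $K=2$. Theorem 1 holds for the first component of the one-step JGL estimator with parameter $\mu$, started from the inverse sample correlation matrices. Under Assumption 1, this estimator has no algorithm of exponent below 4.*

## 6 Appendix

We write $\langle U,V\rangle=\mathrm{tr}(U^\top V)$, with norm $\|\cdot\|_F$, and $\|\cdot\|$ for the operator norm. We first bring the linear program into a form that a small matrix can hold.

**Lemma 1.** *From an instance of $\mathrm{LP}(N,H)$ one can construct $N'=O(N\log H)$ equations $u+v=w$, called gates, in nonnegative variables that include the components of $x$ and a variable $x_0$. They have the following properties.*

1. *If the instance is feasible, the gates have a solution with $x_0=1$ and all values at most $H^3$.*
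2. *If $x_0=1$ and all gates hold to within $\xi$, then $\|Ax-b\|_\infty\le H^{O(1)}\xi$.*

*Proof.* Introduce a variable $z$ with $z+z=z$. Write each row of $Ax=bx_0$ as an equality between two combinations with nonnegative integer coefficients. Form the multiples $2^tx_j$ with $2^t\le H$ by repeated doubling. Starting from $z$, add up each side according to the binary expansions of its coefficients. If the results are $u$ and $u'$, add the gates $u+z=w$ and $u'+z=w$ with a new variable $w$.

A feasible $x$ gives values at most $NH^2\le H^3$. If every gate holds to within $\xi$, then $|z|\le\xi$, and the variable representing $2^tx_j$ has error at most $H\xi$. Each side has $O(N\log H)$ summands, which gives the second claim. ∎

**Lemma 2.** *In time $N\,\mathrm{polylog}\,H$ one can construct*

- *an integer $m=O(\sqrt N\log^3H)$ and an integer $M=H^{O(1)}$ with $M\ge\max(100,2m)$,*
- *a matrix $L$ with at most $m$ rows and with $m$ columns of unit length,*
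- *a set of cells $\mathcal F\subset\{1,\dots,m\}^2$ and a cell $e\in\mathcal F$,*

*with the following properties. Call an $m\times m$ matrix $V$ admissible if it is entrywise nonnegative, vanishes off $\mathcal F$, and has $V_e=1$.*

1. *If the instance is feasible, some admissible $V$ has $LV=0$, $VL^\top=0$ and $\|V\|_F\le M$.*
2. *If $V$ is admissible and $\|LV\|_F^2+\|VL^\top\|_F^2\le M^{-4}$, then fixed positive multiples of specified entries of $V$ form an approximate solution.*

*Proof.* **Routing.** Let $\ell\ge2$ be the least integer with $4^\ell\ge4N'$. An *address* is a pair $(\alpha,\beta)$ of $\ell$-bit integers. Give each gate its own three addresses $(4a,\beta)$, $(4a+1,\beta)$, $(4a+2,\beta)$, one for each position in the gate. Let $\pi$ permute cyclically the addresses that hold the same variable, and fix the unused addresses.

Every permutation of $\{0,1\}^r$ is a composition of $2r-1$ permutations, each of which can change only one specified bit. Such a decomposition can be found in $O(r2^r)$ steps (Beneš, 1964; Waksman, 1968). Put $D=4\ell$. By inserting identities we obtain

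$$\pi=\pi_{2D}\circ\dots\circ\pi_1.$$

For odd $j$, the map $\pi_j$ preserves $\beta$ and changes at most one bit of $\alpha$. For even $j$, it preserves $\alpha$ and changes at most one bit of $\beta$.

Let $U$ be a matrix with rows and columns indexed by $\{0,\dots,2^\ell-1\}\times\mathbb Z_D$. Write $U_j(\alpha,\beta)$ for its entry in row $(\alpha,\lceil j/2\rceil)$ and column $(\beta,\lfloor j/2\rfloor)$. These cells are distinct for $0\le j<2D$, and $U_{2D}=U_0$. Impose

$$\begin{aligned}U_{j-1}(u)&=U_j(\pi_ju)&&\text{for all addresses }u\text{ and }1\le j\le2D,\\U_0(4a,\beta)+U_0(4a+1,\beta)&=U_0(4a+2,\beta)&&\text{for each gate.}\end{aligned}\tag{6.1}$$

Let $e$ be a cell of $U_0$ that holds $x_0$.

A solution of the gates gives a solution of (6.1): carry each value along its route, and set all other cells to zero. Conversely, suppose that (6.1) holds to within $\xi$. Then $|U_0(u)-U_0(\pi u)|\le2D\xi$, so any two copies of a variable differ by at most $6N'D\xi$. Choosing one copy of each variable, with $e$ for $x_0$, satisfies all gates to within $H^{O(1)}\xi$.

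**Sharing the equations.** Let $T$ be the matrix whose rows are the linear forms

$$y_{(\alpha,i)}-y_{(\alpha',i+1)}\qquad\text{and}\qquad y_{(4a,0)}+y_{(4a+1,0)}-y_{(4a+2,0)},$$

where $\alpha$ and $\alpha'$ differ in at most one bit. It has only $O(2^\ell\ell^2)$ rows. The gate equations and the routing equations with odd $j$ each involve one column of $U$. Those with even $j$ each involve one row. Hence (6.1) says exactly that certain entries of $TU$ and of $UT^\top$ vanish. Call these entries *marked*.

Put $L_0=[\,T,\ -I,\ I\,]$, and let $m$ be its number of columns. Partition $V$ into blocks $V^{\sigma\tau}$ with $\sigma,\tau\in\{0,+,-\}$, where $V^{00}=U$. Let $\mathcal F$ contain every cell except the cells of $V^{+0},V^{-0}$ at the marked entries of $TU$, and the cells of $V^{0+},V^{0-}$ at the marked entries of $UT^\top$. If $V$ vanishes off $\mathcal F$, every marked entry is an entry of $L_0V$ or of $VL_0^\top$. So the error in (6.1) is bounded by the entries of these two matrices.

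Now let $U\ge0$ solve (6.1). Take $V^{\pm0}$ to be the positive and negative parts of $TU$, and $V^{0\pm}$ those of $UT^\top$. For a constant matrix $G$, put

$$V^{--}=G,\qquad V^{+-}=G+TV^{0-},\qquad V^{-+}=G+V^{-0}T^\top,$$

$$V^{++}=G+V^{-0}T^\top+TV^{0+}.$$

Then $L_0V=0$ and $VL_0^\top=0$. The only identity that is not immediate is

$$V^{++}-V^{+-}=V^{-0}T^\top+TUT^\top=V^{+0}T^\top.$$

If $U$ comes from Lemma 1(1), entries of size $H^{O(1)}$ in $G$ make $V$ nonnegative.

**Scaling.** Let $\Delta$ be the diagonal matrix of the column lengths of $L_0$, which lie in $[1,\sqrt m]$. Put $L=L_0\Delta^{-1}$, and replace $V$ by $\Delta V\Delta/(\Delta_{ii}\Delta_{jj})$, where $e=(i,j)$. This is a bijection of admissible matrices, and it changes all the norms above by factors $H^{O(1)}$. Both claims follow from Lemma 1 when $M$ is a sufficiently large power of $H$. ∎

For the next lemma and the proofs of Theorems 1 and 2, set

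$$\eta=M^{-8},\qquad\lambda=M^{-100},\qquad\delta=M^{-125},\qquad\varepsilon=M^{-200},$$

$$P=(1-\eta)L^\top L+\eta I.$$

The matrix $P$ has unit diagonal, and $\eta I\preceq P\preceq mI$. Let $J$ and $1_{\mathcal F}$ be the indicator matrices of $\{e\}$ and $\mathcal F$.

**Lemma 3.** *Let either $\mathcal HU=PUP$ and $\kappa=M^{-13}$, or $\mathcal HU=PU+UP$ and $\kappa=M^{-5}$. Put $C=\kappa J-\mathcal HJ$. Suppose that $Y$ and $\Gamma$ satisfy*

$$(\delta\Gamma-\lambda1_{\mathcal F})_{ij}\in-\lambda\,\partial|Y_{ij}|\quad\text{for all }i,j,\tag{6.2}$$

$$\Gamma=\mathcal HY-C+R,\qquad\|R\|_F\le M^{-55}(1+\|Y\|_F).\tag{6.3}$$

*If the instance is feasible, then $Y_e\ne0$. If $Y_e\ne0$, then $(Y+J)/(1+Y_e)$ satisfies the hypothesis of Lemma 2(2).*

*Proof.* The operator $\mathcal H$ is self-adjoint with eigenvalues in $[\eta^2,M^2]$. The entries of $C$ are at most 3 in absolute value. Let $Q(U)=\langle U,\mathcal HU\rangle$ and $r(U)=\|LU\|_F^2+\|UL^\top\|_F^2$. In the two cases, $Q(U)$ equals

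$$(1-\eta)^2\|LUL^\top\|_F^2+\eta(1-\eta)r(U)+\eta^2\|U\|_F^2$$

and

$$(1-\eta)r(U)+2\eta\|U\|_F^2.$$

Thus, in both cases,

$$Q(U)\ge\tfrac12\kappa M^5r(U),\qquad\text{and}\qquad Q(U)\le2\kappa M^{-3}\|U\|_F^2\ \text{ if }r(U)=0.\tag{6.4}$$

Condition (6.2) has the following consequences.

- On $\mathcal F$ we have $\Gamma_{ij}\ge0$. Moreover, $\Gamma_{ij}=0$ if $Y_{ij}>0$, and $\Gamma_{ij}=2\lambda/\delta$ if $Y_{ij}<0$.
- Off $\mathcal F$, if $Y_{ij}\ne0$ then $\Gamma_{ij}=-(\lambda/\delta)\,\mathrm{sgn}\,Y_{ij}$.

In particular $\langle Y,\Gamma\rangle\le0$. By (6.3), $\eta^2\|Y\|_F\le3m+\|R\|_F$. It follows that

$$\|Y\|_F\le2M^{17},\qquad\|R\|_F\le M^{-37},\qquad\|\Gamma\|_F\le M^{20}<\lambda/\delta.$$

Therefore $Y$ is nonnegative, vanishes off $\mathcal F$, and satisfies $\langle Y,\Gamma\rangle=0$. Also $|\langle R,U\rangle|\le\kappa/10$ whenever $\|U\|_F\le M^{18}$.

Put $V=Y+J$, so that $\Gamma=\mathcal HV-\kappa J+R$. Then

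$$\Gamma_e=\langle V,\Gamma\rangle=Q(V)-\kappa V_e+\langle R,V\rangle.\tag{6.5}$$

Suppose that $Y_e\ne0$. Then $\Gamma_e=0$ and $V_e\ge1$, so $Q(V/V_e)\le1.1\kappa$. By (6.4), $r(V/V_e)\le2.2M^{-5}\le M^{-4}$. This proves the second claim.

Suppose next that the instance is feasible and $Y_e=0$. Since $\Gamma_e\ge0$ and $V_e=1$, equation (6.5) gives $Q(V)\ge0.9\kappa$. Let $V^\circ$ be the matrix of Lemma 2(1). The matrix $V^\circ-J$ is nonnegative and supported on $\mathcal F$, and $V^\circ_e=V_e$. Hence

$$0\le\langle V^\circ-J,\Gamma\rangle=\langle V^\circ-V,\Gamma\rangle\le\langle V^\circ,\mathcal HV\rangle-Q(V)+\frac\kappa{10}\le\frac{Q(V^\circ)-Q(V)}2+\frac\kappa{10}.$$

By (6.4), $Q(V)\le2\kappa/M+0.2\kappa<0.9\kappa$, a contradiction. ∎

### Proof of Theorem 1

Use the first case of Lemma 3. Put $p=2m$ and $B=\lambda1_{\mathcal F}+\delta C$, and define

$$Z=\begin{pmatrix}\sqrt{1-\eta}\,L&0\\0&\sqrt{1-\eta}\,L\\\sqrt\eta\,I&B/\sqrt\eta\\0&\sqrt\eta\,I\end{pmatrix},\qquad Z^\top Z=\begin{pmatrix}P&B\\B^\top&P+B^\top B/\eta\end{pmatrix}.$$

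The observations are the rows of $Z$ and of $-Z$, rounded to $O(\log H)$ bits. They are centered, and $n\le4p$. Since $PJP$ is the outer product of two columns of $P$, the construction takes $m^2\,\mathrm{polylog}\,H$ time. We identify the cell $e=(i,j)$ with the pair of variables $(i,m+j)$.

The entries of $B$ are at most $2\lambda$ in absolute value, and those of $B^\top B/\eta$ are at most $2M^{-191}$. With sufficiently fine rounding, the diagonal blocks of $S$ are therefore within $\lambda/2$ of $P$, and its off-diagonal block is within $\varepsilon$ of $B$, in each entry.

For later use, we let $\Omega$ be any $3\varepsilon$-solution. It satisfies (3.1) for a matrix $\tilde S$ whose diagonal blocks are entrywise within $\lambda$ of $P$, and whose off-diagonal block is

$$\lambda1_{\mathcal F}+\delta\tilde C,\qquad\|\tilde C-C\|_F\le4m\varepsilon/\delta\le2M^{-74}.$$

Let $W=\Omega^{-1}$. By (3.1), the entries of $W-\mathrm{diag}(P,P)$ are at most $4\lambda$ in absolute value. With $\zeta=M^{-98}$, this gives

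$$\mathrm{diag}(P,P)-\zeta I\preceq W\preceq\mathrm{diag}(P,P)+\zeta I.\tag{6.6}$$

Write

$$\Omega=\begin{pmatrix}\Omega_1&-\delta Y\\-\delta Y^\top&\Omega_2\end{pmatrix},\qquad W=\begin{pmatrix}W_1&W_{12}\\W_{12}^\top&W_2\end{pmatrix}.$$

By (6.6), $\|W_2-P\|\le\zeta$. Inverting (6.6), taking the first diagonal block, and inverting again gives $\|\Omega_1^{-1}-P\|\le\zeta$. The off-diagonal block of $\Omega W=I$ gives the exact identity

$$W_{12}=\delta\,\Omega_1^{-1}YW_2.$$

Put $\Gamma=\Omega_1^{-1}YW_2-\tilde C$. The off-diagonal block of (3.1) is then (6.2). Furthermore,

$$\|\Gamma-PYP+C\|_F\le2M\zeta\|Y\|_F+2M^{-74},$$

which implies (6.3). Since $e$ is an edge exactly when $Y_e\ne0$, the theorem follows from Lemmas 3 and 2. ∎

### Proof of Theorem 2

Use the second case of Lemma 3. Let $B$ solve

$$\tfrac12(P^{-1}B+BP^{-1})=\lambda1_{\mathcal F}+\delta C,\qquad\text{and put}\qquad S=\begin{pmatrix}P&B\\B^\top&P\end{pmatrix}.$$

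The operator acting on $B$ has eigenvalues at least $1/m$, so $\|B\|_F\le\lambda M^2$. Thus $S$ is a correlation matrix with $S\succeq(\eta/2)I$.

Take as observations the rows of $S^{1/2}$ and their negatives. All matrices involved have condition number $H^{O(1)}$. Two spectral decompositions therefore produce the observations to $O(\log H)$ bits in time $m^3\,\mathrm{polylog}\,H$.

Let $\Omega$ be an $\varepsilon$-solution for the rounded data. The rounded correlation matrix is at least $(\eta/4)I$, so (3.2) gives $\|\Omega\|_F\le M^{O(1)}$. With sufficiently fine rounding, $\Omega$ is therefore a $2\varepsilon$-solution for $S$.

Put $\Omega^0=\mathrm{diag}(P^{-1},P^{-1})$ and $\mathcal SU=\frac12(SU+US)$. The matrix $\mathcal S\Omega^0-I$ has zero diagonal blocks and off-diagonal block $\lambda1_{\mathcal F}+\delta C$. By (3.2), the entries of $\mathcal S(\Omega-\Omega^0)$ are at most $3\lambda$ in absolute value. The eigenvalues of $\mathcal S$ are at least $\eta/2$, so

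$$\|\Omega-\Omega^0\|_F\le\lambda M^{10}.$$

Let the diagonal blocks of $\Omega$ be $\Omega_1,\Omega_2$, and let its off-diagonal block be $-2\delta Y$. The off-diagonal block of $I-\mathcal S\Omega$ equals

$$\delta(PY+YP-C)-\lambda1_{\mathcal F}-\tfrac12\big[(\Omega_1-P^{-1})B+B(\Omega_2-P^{-1})\big].$$

Hence (3.2) gives (6.2) and (6.3), with

$$\|R\|_F\le(\lambda^2M^{12}+2m\varepsilon)/\delta\le M^{-55}.$$

Lemmas 3 and 2 complete the proof. ∎

### Proof of Corollary 2

We may take $M$ large in terms of $\mu$. Give the first subpopulation the data of Theorem 1. Its correlation matrix is at least $(\eta/2)I$, so the entries of the inverse are at most $2/\eta$ in absolute value.

Give the second subpopulation the rows of $\pm\sqrt s\,I$ and the two rows $\pm\sqrt{1-s}\,\mathbf 1^\top$. Its correlation matrix is $sI+(1-s)\mathbf 1\mathbf 1^\top$. Every off-diagonal entry of the inverse has absolute value

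$$\frac{1-s}{s\,(s+p(1-s))}.$$

Choose $s\in(0,1)$ so that this equals $\mu^2/(4\lambda^2)$. Then $s\ge M^{-O(1)}$.

The weights (2.4) differ from $\lambda$ by at most $4\lambda^3/(\eta\mu^2)\le\varepsilon$, and by at most $2\varepsilon$ after rounding the data to $O(\log H)$ bits. An $\varepsilon$-solution for these weights is thus a $3\varepsilon$-solution for the tuning parameter $\lambda$. The proof of Theorem 1 covers such solutions. ∎

The next lemma shows that the graphical lasso detects paths of length three.

**Lemma 4.** *Fix $\lambda\in(0,1)$, let $p$ be sufficiently large, and put $\delta=p^{-3}$. Split the variables into four sets $\mathcal V_1,\dots,\mathcal V_4$. Let a set of* live *pairs consist of a perfect matching $\{u,u'\}$ between $\mathcal V_1$ and $\mathcal V_4$, and of some pairs between $\mathcal V_i$ and $\mathcal V_{i+1}$ for $i=1,2,3$. Suppose that the correlation matrix satisfies*

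- *$S_{uu'}=\lambda+\delta^3/2$ on the matching,*
- *$S_{uv}=\lambda+\delta$ on the other live pairs,*
- *$0\le S_{uv}\le\lambda-1/(2p)$ on all remaining pairs $u\ne v$.*

*Then, in every $2p^{-10}$-solution of the graphical lasso with tuning parameter $\lambda$, we have $\Omega_{uu'}=0$ if and only if there is a path $u,v,w,u'$ of live pairs with $v\in\mathcal V_2$ and $w\in\mathcal V_3$.*

*Proof.* Put $\xi=2p^{-10}$ and $W=\Omega^{-1}$. Let $\tilde S$ be a matrix entrywise within $\xi$ of $S$ for which (3.1) holds. Define $W^0$ to equal $\tilde S_{uu}$ on the diagonal, $\tilde S_{uv}-\lambda$ on live pairs, and zero elsewhere. Then $\|W^0-I\|_F=O(p^{-2})$ and $|W^0_{uv}-\tilde S_{uv}|\le\lambda$.

Condition (3.1) gives $\langle\Omega,W^0-W\rangle\le0$. By concavity, $\log\det W^0\le\log\det W$. The two matrices have the same trace, so the eigenvalues $w_i$ of $W$ satisfy

$$\sum_i(w_i-1-\log w_i)\le\mathrm{tr}\,W^0-p-\log\det W^0=O(p^{-4}).$$

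Thus $\|W-I\|=O(p^{-2})$ and $\|\Omega-I\|=O(p^{-2})$.

For a pair that is not live, we now have $|W_{uv}-\tilde S_{uv}|<\lambda$, and hence $\Omega_{uv}=0$. For a live pair, $W_{uv}-\tilde S_{uv}<0$. Therefore

$$\Omega_{uv}\le0,\qquad W_{uv}\ge\tilde S_{uv}-\lambda,\tag{6.7}$$

with equality in the second relation if $\Omega_{uv}\ne0$.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Apply this to $\Omega$ with row and column $v$ deleted. The Schur complement formula gives, for distinct $u,v,w$,

$$W_{uw}\ge W_{uv}W_{vw}/W_{vv}.$$

This is the path product inequality, as used by Lauritzen et al. (2019). If a live path $u,v,w,u'$ exists, two applications give

$$W_{uu'}\ge\frac{(\delta-\xi)^3}{(1+\xi)^2}>\frac{\delta^3}2+\xi\ge\tilde S_{uu'}-\lambda.$$

Hence $\Omega_{uu'}=0$.

Conversely, suppose that $\Omega_{uu'}=0$ and that no such path exists. The graph of $\Omega$ is bipartite, with sides $\mathcal V_1\cup\mathcal V_3$ and $\mathcal V_2\cup\mathcal V_4$. All neighbors of $u$ lie in $\mathcal V_2$, and all neighbors of $u'$ lie in $\mathcal V_3$. So the distance from $u$ to $u'$ is at least five, and

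$$W_{uu'}=\sum_{j\ge5}\big[(I-\Omega)^j\big]_{uu'}=O(p^{-10}).$$

This contradicts (6.7), which gives $W_{uu'}\ge p^{-9}/2-\xi$. ∎

### Proof of Theorem 3

Fix $h\ge3$ and a graph on $N$ vertices, with $N$ large. We construct the matrix of Lemma 4 with rank $O(N^2)$.

**Variables.** Add a disjoint complete $h$-partite graph with parts of size $N$. This creates no clique of size $3h$, and the number of $h$-cliques now lies between $N^h$ and $2N^h$. Let $\mathcal V_1,\dots,\mathcal V_4$ be four copies of the set of $h$-cliques, so that $p\asymp N^h$. Call $\mathcal V_1\cup\mathcal V_3$ the left side and $\mathcal V_2\cup\mathcal V_4$ the right side.

For $i\le3$, call $u\in\mathcal V_i$ and $v\in\mathcal V_{i+1}$ *linked* if their union is a clique of size $2h$. Also link each $u\in\mathcal V_1$ to its copy $u'\in\mathcal V_4$.

Each of these four relations says that two sets of vertices are disjoint. For $i\le3$, the sets are $u$ and the set of vertices not adjacent to every vertex of $v$. For the matching, they are one clique and the complement of the other. Use a separate block of coordinates for each relation. We obtain vectors $\phi_u\in\{0,1\}^d$, with $d=4(h+1)N$, such that variables on opposite sides are linked exactly when $\phi_u^\top\phi_v=0$.

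Put $\delta=p^{-3}$ and $\rho=2d/p$. For variables on opposite sides, let $c_{uv}=\delta^3/2$ between $\mathcal V_1$ and $\mathcal V_4$, and $c_{uv}=\delta$ otherwise. There are vectors $\psi_u\in\mathbb R^{d+6}$ with

$$\|\psi_u\|_2^2=\rho,\qquad\psi_u^\top\psi_v=c_{uv}-\phi_u^\top\phi_v/p\quad\text{for }u,v\text{ on opposite sides}.$$

To build them, take $\phi_u/\sqrt p$ on the left and $-\phi_u/\sqrt p$ on the right. For each of the four relations, append a coordinate equal to $\sqrt{c_{uv}}$ on the two sets concerned and zero on the others. Then append one coordinate for each side to adjust the lengths.

**Codewords.** Let $q\in[N,2N]$ be prime and put $t=3h$. Following Karthik and Manurangsi (2019), assign to each left variable a polynomial $f_u$ over $\mathbb F_q$ of degree less than $t$. Assign to each right variable a monic polynomial of degree $t$.

Distinct polynomials on the same side agree at no more than $t-1$ points. Polynomials on opposite sides agree at no more than $t$ points, and we say they are *in contact* if they agree at exactly $t$. Each polynomial is in contact with a fraction

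$$\alpha=\binom qt q^{-t}\ge t^{-t}$$

of the possible polynomials on the other side.

Choose each $(f_u,f_{u'})$ uniformly among pairs in contact, and choose the polynomials of $\mathcal V_2$ and $\mathcal V_3$ uniformly, all independently. Two variables on the same side receive the same polynomial with probability at most $p^2q^{-t}=o(1)$. In that event we discard the trial.

**Data.** Let $g_u\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of $\{(x,f_u(x)):x\in\mathbb F_q\}$. Define $a_0,a_1$ by

$$a_0+a_1=1-\rho,\qquad a_0+a_1t/q=\lambda.$$

Then $a_0\to\lambda$ and $a_1\to1-\lambda$ as $N\to\infty$. Put $z_u=(\sqrt{a_0},\sqrt{a_1}\,g_u,\psi_u)$, which is a unit vector. Let the data column of variable $u$ be $(z_u,-z_u)$. Thus $n=O(N^2)$ and $S_{uv}=z_u^\top z_v$.

Call a pair live if it is linked and in contact. There are three cases for $u\ne v$.

- A live pair has $S_{uv}=\lambda+c_{uv}$.
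- A pair that is in contact but not linked has $S_{uv}\le\lambda+\delta-1/p$.
- Every other pair has $S_{uv}\le\lambda-a_1/q+\rho$.

In all cases $S_{uv}\ge a_0-\rho>0$. Since $h\ge3$, we have $\rho=o(1/q)$, so the hypotheses of Lemma 4 hold. Round the data to $O(\log p)$ bits so that each entry of $S$ changes by at most $p^{-10}$. Lemma 4 then applies to every $p^{-10}$-graph of the rounded data.

**Conclusion.** If some pair $\{u,u'\}$ is missing from the computed graph, there is a live path $u,v,w,u'$. Then $u\cup v\cup w$ is a clique of size $3h$.

Conversely, split a clique of size $3h$ into $h$-cliques $u,v,w$. By the Cauchy–Schwarz inequality, four independent uniform polynomials, two on each side, form a cycle of contacts with probability at least $\alpha^4$. We conditioned on one contact, which has probability $\alpha$. So the path $u,v,w,u'$ is live with probability at least $\alpha^3$, and in that case $\{u,u'\}$ is missing.

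A number of trials depending only on $h$ therefore detects the clique with probability at least $0.9$. Errors of a randomized solver can be reduced by majority vote, because all valid outputs agree on the pairs $\{u,u'\}$. The total time is $O(N^{2a+ch})+\tilde O(N^{h+2})$. This is $O(N^{(c+\gamma)h})$ once $h\ge(2a+3)/\gamma$. ∎

### Proof of Proposition 1

The dual of (2.1) is to minimize $\|r-\mathbb X_j\|_2^2$ over $r\in\mathbb R^n$, subject to $|\mathbb X_i^\top r|\le n\lambda_{ij}$ for all $i\ne j$. This is a feasible, strictly convex quadratic program with $n$ variables and $2(p-1)$ constraints.

The algorithm of Clarkson (1995), in the form given by Gärtner and Welzl (1996), solves such a program in an expected $O(n\log p)$ rounds. Each round solves a subprogram with $O(n^2)$ constraints and scans all constraints once. The subprograms and their multipliers can be computed exactly in polynomial time (Kozlov et al., 1979). The multipliers of the last round, extended by zeros, give a minimizer of (2.1). Each of the $Kp$ regressions therefore costs $p\,\mathrm{poly}(n,\log p)$.

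For $n\le4p$ we use the algorithm of Lee et al. (2019). It minimizes a sum of $O(p)$ squares and absolute values of affine functions of $O(p)$ variables, with polynomially bounded data and domain, to inverse polynomial accuracy in expected time $\tilde O(p^{2.38})$. It applies here, since a minimizer of (2.1) has $\ell_1$ norm at most $1/(2\min_{i\ne j}\lambda_{ij})$.

Take a point with objective error at most $\varepsilon^2/(8p)$, and make one proximal gradient step of length $1/p$. The gradient of the quadratic term is $p$-Lipschitz, so the step moves the point by at most $\varepsilon/(2p)$ in Euclidean norm. The new point then satisfies the optimality conditions to within $\varepsilon$. ∎
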